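# Reusing Samples in Stochastic $k$-PCA: The Price of Deflation Is $\min\{k,\sqrt d\}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Given i.i.d. matrices $A_i\in\mathbb R^{d\times d}$ with mean $\Sigma\succeq0$, a stochastic 1-PCA oracle uses a batch of $m$ samples to approximate the top eigenvector of any compression of $\Sigma$ fixed in advance. Deflation turns such an oracle into a $k$-PCA algorithm by spending a fresh batch on every eigenvector. Düngler and Sanyal [2025] analysed this reduction and asked whether samples could be reused instead. We determine, up to polylogarithmic factors, how much reuse is possible for general oracles. For every oracle with inverse-polylogarithmic error and every $k\le d$, $\tilde O(\sqrt d)$ batches suffice, with no assumption on eigengaps, moments or tails. Conversely, some distribution classes have such an oracle while every algorithm needs $\tilde\Omega(\min\{k,\sqrt d\})$ batches. Sample splitting is therefore optimal for the first $\sqrt d$ eigenvectors, and the remaining ones are nearly free. Both results are information-theoretic.

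## 1 Introduction

Principal Component Analysis (PCA) looks for the $k$-dimensional subspace on which a positive semidefinite matrix $\Sigma$ has the most energy. In stochastic $k$-PCA, $\Sigma$ is seen only through independent random matrices with mean $\Sigma$. Many of the sharpest algorithms for this problem find only the top eigenvector [Jain et al., 2016, Liu et al., 2022, Gu et al., 2026]. This raises a basic question: how much more data do $k$ eigenvectors require than one?

The standard reduction is deflation, which finds a top eigenvector, projects it out, and repeats. Jambulapati et al. [2024] proved that deflation loses no accuracy in the energy metric. Düngler and Sanyal [2025] extended this to stochastic oracles and used it to build a private $k$-PCA algorithm with adaptive noise. A stochastic oracle is accurate only on projections that are independent of its samples, so their reduction splits the data into $k$ batches. They suggested that the resulting factor $k$ might be reduced by reusing samples. Later they obtained the optimal dependence on $k$ under their distributional assumptions, with an algorithm that avoids deflation [Düngler and Sanyal, 2026]. For a general oracle, $k$ batches has remained the best bound we know of. The following example shows the difficulty.

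**Example 1.1.** *Take a deterministic oracle whose answer $u_1$ to the projection $I$ has a density on the sphere. Modify it to return an arbitrary vector whenever the projection $P$ satisfies $Pu_1=0$. For each fixed $P\ne0$ this happens with probability zero, so the guarantee is unchanged. Yet deflation on a single batch receives an arbitrary answer at its second step.*

General methods for data reuse do not settle the question. A net of the projections that deflation can reach has about $e^{dk}$ elements, so a union bound is worse than splitting. Differential privacy allows about $\sqrt k$ independent copies of an estimator to answer $k$ adaptive *numerical* queries [Dwork et al., 2015, Bassily et al., 2016, Hassidim et al., 2020]. Here, however, each answer is a vector, and two correct answers may be orthogonal. Search problems of this kind do not admit such savings in general [Beimel et al., 2022].

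**Our Contribution.** *We show that the worst-case number of batches needed to pass from 1-PCA to $k$-PCA is $\tilde\Theta(\min\{k,\sqrt d\})$.*

The proof has three parts. First, $\tilde O(\sqrt d)$ batches determine $\Sigma$ in operator norm up to $\tilde O(d)$ nats of missing information, although $\Sigma$ has about $d^2$ parameters (Appendix C). Second, if $H$ nats are missing, then about $\sqrt H$ further batches suffice for $k$-PCA (Appendix D). Third, we construct a class of distributions on which no algorithm does better, even with direct access to the samples (Appendix E).

## 2 Problem formulation and Main Theorem

We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, and $\|\Sigma\|_k=\lambda_1(\Sigma)+\dots+\lambda_k(\Sigma)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $\mathcal D$ is an arbitrary class of distributions on $d\times d$ matrices, each with a positive semidefinite mean $\Sigma$.

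**Definition 1** ([Düngler and Sanyal, 2025]). A matrix $U\in\mathbb R^{d\times k}$ with orthonormal columns is *$\zeta$-useful* if $\langle UU^\top,\Sigma\rangle\ge(1-\zeta^2)\|\Sigma\|_k$.

**Definition 2.** An *$(m,\eta)$-oracle* for $\mathcal D$ takes a batch of $m$ samples and a matrix $L$ with $d$ rows, and returns a unit vector $y$. For every distribution in $\mathcal D$ and every fixed $L$, on an i.i.d. batch it satisfies
$$\mathbb E\,[y^\top L^\top\Sigma Ly]\ge(1-\eta)\,\lambda_1(L^\top\Sigma L).$$

*Remark.* This is the stochastic ePCA oracle of Düngler and Sanyal, applied to the zero-padded samples $A_i\oplus0\in\mathbb R^{2d\times2d}$. Indeed, by rescaling and restricting to the row space, we may assume that $\|L\|\le1$ and that $L$ has at most $d$ columns. Stacking $L$, $(I-L^\top L)^{1/2}$ and zero rows gives a matrix $B$ with orthonormal columns and $B^\top(\Sigma\oplus0)B=L^\top\Sigma L$. So the query $L$ is the projection $BB^\top$. A $\zeta_0$-approximate oracle with failure probability $\beta_0$ has $\eta\le\zeta_0^2+\beta_0$.

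**Theorem 2.1 (Main Theorem).** *Let $1\le k\le d$, $\zeta\in(0,1)$ and $\Lambda=\zeta^{-2}\log(2d/\zeta)$. Suppose $\mathcal D$ has an $(m,\eta)$-oracle with $\eta\le c\Lambda^{-32}$. Then Algorithm 1 uses*
$$n\le C\Lambda^{10}\sqrt d\cdot m$$
*samples and, for every distribution in $\mathcal D$, returns a $\zeta$-useful $U\in\mathbb R^{d\times k}$ with probability at least $0.99$. The algorithm does not depend on $\mathcal D$ and accesses the samples only through the oracle.*

**Theorem 2.2 (Lower bound).** *Let $m\ge1$, $\eta\in(0,1/2)$, $d\ge2$ and $C\log d\le k\le c\eta^4d$. There is a class of distributions on symmetric $d\times d$ matrices that has an $(m,\eta)$-oracle and the following property. Every algorithm that returns a $\frac12$-useful $U\in\mathbb R^{d\times k}$ with probability at least $1/2$ on each distribution in the class needs*
$$n\ge c\,\frac{\min\{k,\eta^2\sqrt d\}}{\log^3d}\cdot m$$
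*samples.*

Together with the bound $n=km$ of ordinary deflation, these give the following.

**Corollary 2.2.1.** *Fix $\zeta\in(0,1/2]$ and let $\eta=c\Lambda^{-32}$. For $C\log d\le k\le d/\operatorname{polylog}(d)$, the worst-case sample complexity of $\zeta$-useful $k$-PCA, over all classes with an $(m,\eta)$-oracle, is $\tilde\Theta(m\min\{k,\sqrt d\})$.*

These results describe what follows from the oracle guarantee alone. Particular classes, such as Gaussian data, admit better direct algorithms. The reduction makes exponentially many calls on each batch, and we have not optimised the powers of $\Lambda$.

If the oracle answers all queries from one differentially private summary of its batch, then the reduction is private by parallel composition and post-processing. It does not inherit privacy that holds only per call, and the oracle in Theorem 2.2 is not private. We leave the optimal overhead for per-call private oracles open.

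## 3 Algorithm and Proof Sketch

The reduction first records the oracle's answers to a net of queries.

**Definition 3 (sketch).** A *sketch* is an element $X$ of a fixed finite set. It specifies a map $f_X:\mathbb R^d\to\mathbb R^d$ with $\|f_X(x)\|\le\|x\|$, and a unit vector $u_X(P)\in\operatorname{Im}P$ for each projection $P\neq0$. A distribution $\nu$ on sketches is *$\theta$-valid* for a matrix $0\preceq\Sigma\preceq I$ if, for each fixed $x$ and $P$,
$$\mathbb E_{X\sim\nu}\|f_X(x)-\Sigma x\|^2\le\theta^2\|x\|^2,\tag{V1}$$
$$\mathbb E_{X\sim\nu}\,[u_X(P)^\top\Sigma\,u_X(P)]\ge\lambda_1(P\Sigma P)-\theta.\tag{V2}$$

---

**Algorithm 1** ReusePCA

**Input:** an oracle, samples, $k$, $\zeta$

1. $P\leftarrow I$, $U\leftarrow$ empty
2. **for** $i=0,1,\dots$ while $U$ has fewer than $k$ columns **do**
3. &emsp; $q\leftarrow\min\{2^i,\ k-\#\text{columns of }U\}$
4. &emsp; From fresh batches, build $\tilde O(\sqrt d)$ sketches of $\Sigma$ compressed to $\operatorname{Im}P$ (Lemma B.1)
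5. &emsp; Decode them into orthonormal $u_1,\dots,u_q\in\operatorname{Im}P$ (Lemma D.2)
6. &emsp; Append these vectors to $U$ and set $P\leftarrow P-\sum_ju_ju_j^\top$
7. **return** $U$

---

The decoder in Line 5 is a minimax rule, so it suffices to find a good rule for each prior on $(\Sigma,\nu)$. We show that the eigenvectors of a posterior mean of $\Sigma$ work. The analysis introduces a helper who knows $\Sigma$ and sends advice, and then removes the helper.

*Little advice is needed.* Suppose the error of the current estimate is large on some subspace. A noisy random vector $y$ from this subspace carries $\tilde O(d)$ nats. Hence, at some point within $\sqrt d$ sketches, a new sketch reveals only $\tilde O(\sqrt d)$ nats about $y$. Now draw a second matrix from the posterior given $y$, and a vector $y'$ from its error subspace.

If $y'$ overlaps the true error subspace, then sending $y$ already makes progress. Otherwise, evaluating the sketch at $y+y'$ gives a vector correlated with $y-y'$. This can happen only if the subspace has dimension $\tilde O(\sqrt d)$, and it lets the helper point towards each of its directions for $\tilde O(\sqrt d)$ nats. Either way, progress costs $\tilde O(d)$ nats.

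*Removing the advice.* Advice of $H$ nats that determines $\Sigma$ can simulate a sketch. Within $N$ real sketches, the simulated one carries only $H/N$ nats. Within $N$ more, it shares only $H/N^2$ nats with a new real sketch. The real sketch confirms the eigenvectors that the simulated one proposes. When $N\gg\sqrt H$ the two are almost independent, so it also confirms proposals generated without advice.

Both steps use the chain-rule argument known as pinning or correlation rounding [Montanari, 2008, Raghavendra and Tan, 2012]. The resampling of $y'$ is modelled on the conditionally independent trials of entropic sumset theory [Tao, 2010].

*The lower bound.* We hide the top eigenspace behind $r$ strings of $r$ bits each. A batch reveals only $\tilde O(r)$ bits: short fingerprints of the strings, in the spirit of Bloom [1970], and an $\ell_0$-sampler built from random isolation [Valiant and Vazirani, 1986, Jowhari et al., 2011]. We show that when $r^2\ll d$ this is enough to answer any fixed query.

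# Appendix

## A Mathematics Preliminaries

Information is measured in nats. We use the chain rule, data processing and Pinsker's inequality freely.

**Lemma A.1.**

(a) *If $Z$ and $Y$ are independent given $(\omega,K)$, then $I(Z;Y\mid K)$ and $I(Z;\omega\mid K,Y)$ are both at most $I(Z;\omega\mid K)$.*

(b) *If $Z_1,\dots,Z_p$ are independent given $(\omega,K)$, then $I(\omega;Z_1,\dots,Z_p\mid K)\le\sum_jI(\omega;Z_j\mid K)$.*

(c) *The mean $\bar w$ of a distribution $\mu$ satisfies $\|\bar w\|^2\le2\|\Gamma\|\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,\Gamma))$.*

(d) *If $s$ is uniform on $\mathcal S$, a list of size at most $\ell<|\mathcal S|$ computed from $Y$ contains $s$ with probability at most $(I(s;Y)+\ln2)/\ln(|\mathcal S|/\ell)$.*

*Proof.* The two quantities in (a) sum to $I(Z;\omega,Y\mid K)=I(Z;\omega\mid K)$. Part (b) follows from (a) and the chain rule. For (c), the Donsker–Varadhan inequality gives $\mathrm{KL}\ge\langle v,\bar w\rangle-\|\Gamma\|\|v\|^2/2$, and we take $v=\bar w/\|\Gamma\|$. Part (d) is Fano's inequality for lists. □

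**Lemma A.2.** *Let $V$ and $V_0$ have $d$ rows and at most $k$ columns. Let $V$ have i.i.d. $\mathcal N(0,1/d)$ entries, and let $V_0$ be fixed with $\|V_0\|\le2$. For symmetric $Q$ with $\|Q\|\le1$ and $\beta\in(0,1)$, each of*
$$\|V^\top QV-(\operatorname{Tr}Q/d)I\|\quad\text{and}\quad\|V_0^\top QV\|$$
*exceeds $\beta$ with probability at most $2\cdot9^{2k}e^{-c\beta^2d}$. Also, a $p\times p$ standard Gaussian matrix $G$ has $\mathbb E\|G\|^2\le Cp$.*

*Proof.* Apply the Hanson–Wright inequality to the first form and the Gaussian tail bound to the second, at the points of $1/4$-nets of the unit spheres. See Vershynin [2018, Chapters 4 and 6], which also contains the last claim. □

**Lemma A.3 (Minimax theorem [Fan, 1953]).** *Let $\mathcal R$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Q$ be convex. If $g:\mathcal R\times\mathcal Q\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_{\mathcal R}\sup_{\mathcal Q}g=\sup_{\mathcal Q}\min_{\mathcal R}g$.*

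## B From Oracles to Sketches

**Lemma B.1.** *Let $\theta\in(0,1)$, $\eta\le c\theta^8$ and $\Sigma\ne0$. Calling an $(m,\eta)$-oracle on two independent batches, one can build a sketch whose distribution is $\theta$-valid for $\Sigma/\lambda_1(\Sigma)$. The set of sketches depends only on $d$ and $\theta$.*

*Proof.* The oracle guarantee is scale invariant, so assume $\lambda_1(\Sigma)=1$. Let $\rho$ be a small constant multiple of $\theta$, with $\eta\le\rho^8$. We use the fact that if $T\succeq0$ has top eigenvalue $\mu$ and a unit vector $y$ has $y^\top Ty\ge(1-\rho^6)\mu$, then
$$\|(\mu I-T)y\|^2\le\mu\,y^\top(\mu I-T)y\le\mu^2\rho^6.\tag1$$

Let $v$ be the first batch's answer to $L=I$. For a fixed unit vector $z$, put $x=v+\rho z$. Let $y=(y_0,y_1)\in\mathbb R\times\mathbb R^d$ be the second batch's answer to $L=[x,\ \rho I]$. By Markov's inequality, both answers have relative error at most $\rho^6$, except with probability $2\rho^2$. Assume this event.

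By (1), $\|\Sigma v-v\|\le\rho^3$. The top eigenvalue $\mu$ of $L^\top\Sigma L$ equals that of $\Sigma^{1/2}xx^\top\Sigma^{1/2}+\rho^2\Sigma$. Therefore
$$\mu=x^\top\Sigma x+O(\rho^2)=1+2\rho\langle v,z\rangle+O(\rho^2).$$
The last $d$ coordinates of (1) give
$$\|\mu y_1-\rho y_0\Sigma x-\rho^2\Sigma y_1\|\le\mu\rho^3.$$
Thus $\|y_1\|=O(\rho)$ and $|y_0|\ge1/2$. The vector $g=y_1/(\rho y_0)$ then satisfies $\|g\|=O(1)$ and $\mu g=v+\rho\Sigma z+O(\rho^2)$. Hence
$$\hat f(z):=\frac{(1+2\rho\langle v,z\rangle)\,g-v}{\rho}=\Sigma z+O(\rho).$$
Set $\hat f(z)=0$ if $y_0=0$, and project $\hat f(z)$ onto the unit ball. Off the good event its error is at most $2$, so $\mathbb E\|\hat f(z)-\Sigma z\|^2=O(\rho^2)$.

The sketch is a table with two kinds of entries, all rounded to a finite $\rho$-net of the unit ball. It stores $\hat f(z)$ for each $z$ in a finite $\rho$-net of the sphere. For each $P'$ in a finite operator-norm $\rho$-net of the nonzero projections, it stores the vector $Ly$ returned when $L$ is an orthonormal basis of $\operatorname{Im}P'$.

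Let $f_X(x)$ be $\|x\|$ times the entry at the net point nearest to $x/\|x\|$. Let $u_X(P)$ be the entry at the nearest $P'$, multiplied by $P$ and normalised. If this product is zero, use a fixed unit vector of $\operatorname{Im}P$. Rounding and multiplying by $P$ change the relevant quantities by $O(\rho)$, and normalising can only increase the energy. This gives (V1) and (V2). □

## C Recovering the Matrix with Little Advice

An *instance* is a pair $\omega=(\Sigma,\nu)$ with $0\preceq\Sigma\preceq I$ and $\nu$ $\theta$-valid for $\Sigma$. A *prior* is a finitely supported distribution on instances. Given $\omega$, sketches $X_1,X_2,\dots$ are drawn independently from $\nu$.

An *$(N,H)$-scheme* generates advice $Z$ from $(\omega,X_1,\dots,X_N)$ and fresh randomness, subject to
$$I(\omega;Z\mid X_1,\dots,X_N)\le H.$$
Its *output* is a function of the sketches and the advice. A scheme may depend on the prior.

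Schemes can be run in sequence, each using fresh sketches and taking the current posterior as its prior. The parameters then add. For $H$, this follows from the chain rule and Lemma A.1(a), since conditioning on later sketches cannot increase the cost of earlier advice.

The first lemma locates directions in which an estimate $M$ is wrong. We write $(\cdot)_+$ for the positive part of a symmetric matrix.

**Lemma C.1.** *Let $\tau\in(0,1)$, $\theta\le\tau/40$, $t\ge0$, $p\ge1$ and $\chi\in\{\pm1\}$. Let $M$ be a fixed symmetric matrix with $\|M\|\le2$. Suppose that for every instance in the prior, $R=\chi(\Sigma-M)$ has exactly $p$ eigenvalues above $t+\tau$. Then some $(\lceil\sqrt d\rceil,\,Cd\tau^{-6})$-scheme outputs $W$ with $0\preceq W\preceq I$, $\operatorname{Tr}W\le p$ and*
$$\mathbb E\langle W,(R-tI)_+\rangle\ge c\tau^3p.$$

*Proof.* Let $\Pi_\omega$ project onto those $p$ eigenvectors, and put $S_+=(R-tI)_+$. Then $S_+\succeq\tau\Pi_\omega$ and $R\preceq tI+S_+$. With $\sigma=\tau/50$, define
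$$\Gamma_\omega=\Pi_\omega/p+\sigma^2I/d,\qquad\text{so that}\quad\operatorname{Tr}\Gamma_\omega\le2,\quad\|\Gamma_\omega\|\le2/p.$$
Draw $y\sim\mathcal N(0,\Gamma_\omega)$, independently of the sketches given $\omega$. Then
$$I(\omega;y)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\Gamma_\omega)\,\|\,\mathcal N(0,\sigma^2I/d)\big)\le h:=\frac d{2\sigma^2}.$$
Let $N=\lceil\sqrt d\rceil$. By the chain rule and Lemma A.1(a), $\sum_{i<N}I(y;X_{i+1}\mid X_{\le i})\le h$. Choose an index $i$ for which $K=X_{\le i}$ and $X=X_{i+1}$ satisfy
$$I(y;X\mid K)\le b:=h/N.$$

*An auxiliary experiment.* Draw $\omega'$ from the posterior of $\omega$ given $(K,y)$, conditionally independently of $(\omega,X)$. Then draw a fresh $y'\sim\mathcal N(0,\Gamma_{\omega'})$, and set
$$x=\frac{y+y'}{\sqrt2},\qquad w=\frac{y-y'}{\sqrt2},\qquad a=\chi\,(f_X(x)-Mx).$$
Note that $\|a\|\le3\|x\|$. We record three properties of this experiment.

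First, $(K,\omega',y)$ has the law of $(K,\omega,y)$. So given $(K,\omega')$, the vectors $y,y'$ are i.i.d. $\mathcal N(0,\Gamma_{\omega'})$. By rotation invariance, so are $x,w$.

Second, $a$ is a function of $(x,X)$, and $(\omega',y')$ is independent of $X$ given $(K,y)$. Hence
$$I(\omega',w;\,a\mid K,x)\le I(\omega',w,x;\,X\mid K)=I(y;X\mid K)\le b.\tag2$$

Third, $X$ is independent of $x$ given $\omega$, so (V1) gives $\mathbb E\|a-Rx\|^2\le2\theta^2$. Here and below, $R$ and $S_+$ belong to $\omega$. Since $R$ is symmetric,
$$2\,\mathbb E\langle Rx,w\rangle=\mathbb E[y^\top Ry-y'^\top Ry']=\tfrac1p\,\mathbb E\langle R,\Pi_\omega-\Pi_{\omega'}\rangle\ge\tau-\tfrac1p\,\mathbb E\langle S_+,\Pi_{\omega'}\rangle.$$
By Cauchy–Schwarz, it follows that
$$\mathbb E\langle a,w\rangle\ge\frac\tau2-\frac1{2p}\,\mathbb E\langle S_+,\Pi_{\omega'}\rangle-2\theta.\tag3$$

*Case 1: $\mathbb E\langle S_+,\Pi_{\omega'}\rangle\ge\tau p/2$.* Use the advice $Z=y$, which costs at most $h$, and output $W=\mathbb E[\Pi_{\omega'}\mid K,y]$. The instances $\omega$ and $\omega'$ are independent given $(K,y)$. So $\mathbb E\langle W,S_+\rangle=\mathbb E\langle\Pi_{\omega'},S_+\rangle\ge\tau p/2$.

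*Case 2: otherwise.* Now (3) gives $\mathbb E\langle a,w\rangle\ge\tau/5$. We first show that $p$ is small. Let $\bar w=\mathbb E[w\mid a,K,\omega',x]$. By Lemma A.1(c) and (2),
$$\mathbb E\|\bar w\|^2\le\frac4p\,I(w;a\mid K,\omega',x)\le\frac{4b}p.$$
Since $\mathbb E\langle a,w\rangle=\mathbb E\langle a,\bar w\rangle$ and $\mathbb E\|a\|^2\le18$, we obtain
$$p\le1800\,b/\tau^2.\tag4$$

Let $\kappa$ be the conditional law of $a$ given $(K,\omega',x,w)$. The scheme applies this kernel to the *true* instance. Given $(K,\omega)$, it draws new i.i.d. vectors $x,w_1,\dots,w_p\sim\mathcal N(0,\Gamma_\omega)$. It then draws $a_j\sim\kappa(\cdot\mid K,\omega,x,w_j)$ independently and sends $Z=(x,a_1,\dots,a_p)$.

Each tuple $(K,\omega,x,w_j,a_j)$ has the law of $(K,\omega',x,w,a)$ in the auxiliary experiment. By Lemma A.1(a,b), (2) and (4), the cost is at most
$$h+pb\le h+1800\,b^2/\tau^2\le Cd\tau^{-6}.$$

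Output the projection $W$ onto the span of $a_1,\dots,a_p$. To analyse it, write $w_j=Bg_j/\sqrt p+\sigma g_j'/\sqrt d$. Here $B$ is an orthonormal basis of $\operatorname{Im}\Pi_\omega$, and $g_j,g'_j$ are standard Gaussian vectors independent of $(\omega,x)$. Put $G=[g_1,\dots,g_p]$ and $G'=[g_1',\dots,g_p']$. Since $a_j=Wa_j$ and $\|a_j\|\le3\|x\|$,
$$\sum_j\langle a_j,w_j\rangle\le3\|x\|\,\|WB\|_F\,\|G\|+3\sigma\|x\|\sqrt{p/d}\,\|G'\|_F.$$
Take expectations and use Cauchy–Schwarz, Lemma A.2 and $\|WB\|_F^2=\langle W,\Pi_\omega\rangle$. This yields
$$\tau p/5\le C\sqrt{p\,\mathbb E\langle W,\Pi_\omega\rangle}+5\sigma p.$$
As $5\sigma=\tau/10$, we get $\mathbb E\langle W,\Pi_\omega\rangle\ge c\tau^2p$. The claim follows from $S_+\succeq\tau\Pi_\omega$. □

We measure progress by the squared Frobenius distance to an operator-norm ball. For symmetric $D$, let
$$F_t(D)=\sum_i(|\lambda_i(D)|-t)_+^2=\min\{\|D-E\|_F^2:\ E=E^\top,\ \|E\|\le t\}.$$

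**Lemma C.2.** *In the setting of Lemma C.1, suppose also that $\tau\le t\le1$, that $\theta\le c\tau^4$, and that $F_t(\Sigma-M)\le54p$ for every instance in the prior. Then some $(\lceil\sqrt d\rceil+1,\,Cd\tau^{-6})$-scheme outputs a symmetric $M'$ with $\|M'\|\le2$ and*
$$\mathbb E\,F_t(\Sigma-M')\le\mathbb E\,F_t(\Sigma-M)-c\tau^8p.$$

*Proof.* Let $D=\Sigma-M$. Obtain $S$ from $D$ by replacing each eigenvalue $\lambda$ with $\operatorname{sign}(\lambda)(|\lambda|-t)_+$. Then $\|S\|_F^2=F_t(D)$, $\|D-S\|\le t$ and $SD\succeq t\,(R-tI)_+$. The matrix $W$ of Lemma C.1 therefore satisfies
$$\mathbb E\langle S,DW\rangle=\mathbb E\langle SD,W\rangle\ge c_1\tau^4p$$
for an absolute constant $c_1>0$.

Take one more sketch $X$ and define
$$Y=\mathbb E_{g\sim\mathcal N(0,I)}\big[(f_X(Wg)-MWg)\,g^\top\big].$$
The coordinates of $g$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\|Y-DW\|_F^2\le\mathbb E_g\|f_X(Wg)-\Sigma Wg\|^2.$$
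By (V1) and $\|W\|_F^2\le p$, we have $\mathbb E\|Y-DW\|_F^2\le\theta^2p$. Since $\|D\|\le3$, it follows that
$$\mathbb E\|Y\|_F^2\le16p,\qquad\mathbb E\langle S,Y\rangle\ge(c_1\tau^4-\sqrt{54}\,\theta)\,p\ge c_1\tau^4p/2.$$

Let $\bar Y=(Y+Y^\top)/2$ and $\gamma=c_1\tau^4/32$. Let $M'$ be the Frobenius projection of $M+\gamma\bar Y$ onto the symmetric matrices of norm at most $2$. This convex set contains $M+S=\Sigma-(D-S)$. Hence
$$F_t(\Sigma-M')\le\|M+S-M'\|_F^2\le\|S-\gamma\bar Y\|_F^2.$$
The expectation of the right side is at most $\mathbb EF_t(D)-\gamma c_1\tau^4p+16\gamma^2p$, which equals $\mathbb EF_t(D)-c_1^2\tau^8p/64$. □

For the rest of Appendices C and D, fix $\alpha\in(0,1/2)$ and set
$$J=\lceil C_0\log(2d/\alpha)\rceil,\qquad\tau=\alpha/J,\qquad\theta\le c\tau^4.\tag5$$
The absolute constant $C_0$ is chosen so that $2^J\tau^2\ge4d/\alpha$.

**Theorem C.3 (Main theorem of this section).** *For every prior, some $(C\tau^{-9}\sqrt d,\ Cd\tau^{-15})$-scheme outputs $M$ with $\mathbb E\|\Sigma-M\|\le9\alpha$.*

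*Proof.* Start from $M=0$ and consider the potential
$$\Phi=\min_{1\le j\le J}2^j\big(F_{j\tau}(\Sigma-M)+\tau^2\big).$$
Initially $\Phi\le4d$, and always $\Phi\ge2\tau^2$. Let $j$ be the smallest minimiser and $F=F_{j\tau}(\Sigma-M)$. We call the state

- *failed* if $j=J$;
- *finished* if $j<J$ and $F\le3\tau^2$;
- *active* otherwise.

In an active state, comparing $j$ with $j+1$ gives $F_{(j+1)\tau}(\Sigma-M)\ge(F-\tau^2)/2\ge F/3$. Each eigenvalue contributes at most $9$ to the left side. So for some sign $\chi$, the number $p$ of eigenvalues of $\chi(\Sigma-M)$ above $(j+1)\tau$ satisfies $p\ge1$ and $F\le54p$. In particular, $\Phi\le55\cdot2^jp$.

In each round, the advice first says whether the state is active and, if so, gives $(j,\chi,p)$. This costs at most $\ln(2dJ+1)$. In an active state we apply Lemma C.2 to the current posterior, with $t=j\tau$, and replace $M$ by $M'$. Conditionally on the history, this multiplies the expected potential by at most $1-c\tau^8$. In any other state we keep $M$, so the state never changes again.

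After $T=\lceil C\tau^{-9}\rceil$ rounds, using $\log(2d/(\tau^2\alpha))\le CJ\le C/\tau$,
$$\Pr[\text{active}]\le\frac{4d\,(1-c\tau^8)^T}{2\tau^2}\le\alpha.$$
Since $\mathbb E\Phi$ never increases,
$$\Pr[\text{failed}]\le\frac{4d}{2^J\tau^2}\le\alpha.$$
A finished state has $\|\Sigma-M\|\le(j+2)\tau\le3\alpha$, and every state has $\|\Sigma-M\|\le3$. Thus $\mathbb E\|\Sigma-M\|\le9\alpha$. Adding the parameters of the $T$ rounds completes the proof. □

## D Proof of Main Theorem

We now remove the advice.

**Lemma D.1.** *For every prior, there is an initial segment $K$ of at most $C\tau^{-9}\sqrt d$ sketches with the following property. Let $\bar\Sigma=\mathbb E[\Sigma\mid K]$. For every nonzero projection $P$ that is a function of $K$,*
$$\mathbb E\,\lambda_1(P\bar\Sigma P)\ge\mathbb E\,\lambda_1(P\Sigma P)-41\alpha.$$

*Proof.* Let $K_0$, $Z$ and $M$ be the sketches, advice and output of Theorem C.3. Then $I(\omega;Z\mid K_0)\le H=Cd\tau^{-15}$. Put $N=\lceil\sqrt H/\alpha\rceil\le C\tau^{-9}\sqrt d$. Let $X_1,X_2,\dots$ be further sketches, and write $K_i=(K_0,X_1,\dots,X_i)$.

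By Lemma A.1(a), $\sum_{i<N}I(Z;X_{i+1}\mid K_i)\le H$. Fix an index $i<N$ whose term is at most $H/N$. Using fresh randomness, draw $\tilde\omega=(\tilde\Sigma,\tilde\nu)$ from the posterior given $(K_i,Z)$, and then draw $\tilde X\sim\tilde\nu$. The tuple $(K_i,Z,\tilde\omega,\tilde X)$ has the law of $(K_i,Z,\omega,X_{i+1})$. Consequently,
$$\mathbb E\|\tilde\Sigma-\Sigma\|\le2\,\mathbb E\|\Sigma-M\|\le18\alpha,\qquad I(Z;\tilde X\mid K_i)\le H/N.$$

Given $(K_i,Z)$, the sketch $\tilde X$ is independent of all later real sketches. So
$$\sum_{j=i}^{i+N-1}I(\tilde X;X_{j+1}\mid K_j)=I(\tilde X;X_{i+1},\dots,X_{i+N}\mid K_i)\le H/N.$$
Choose $j$ such that $K=K_j$ and $X=X_{j+1}$ satisfy
$$I(\tilde X;X\mid K)\le H/N^2\le\alpha^2.\tag6$$

Now fix $P=P(K)$ and let $\tilde u=u_{\tilde X}(P)$. Given $\tilde\omega$, the sketch $\tilde X$ is independent of $K$, so (V2) applies to $\tilde\Sigma$. Replacing $\tilde\Sigma$ by $\Sigma$ on both sides gives
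$$\mathbb E\,[\tilde u^\top\Sigma\tilde u]\ge\mathbb E\,\lambda_1(P\Sigma P)-\theta-36\alpha.$$
Given $\omega$, the sketch $X$ is independent of $(K,\tilde X)$. So (V1) gives
$$\mathbb E\langle\tilde u,f_X(\tilde u)\rangle\ge\mathbb E\,[\tilde u^\top\Sigma\tilde u]-\theta.$$

Let $X^\circ$ have the conditional law of $\tilde X$ given $K$, and be independent of $(\omega,X)$ given $K$. Put $u^\circ=u_{X^\circ}(P)$. The quantity $\langle\tilde u,f_X(\tilde u)\rangle$ is a function of $(K,\tilde X,X)$ with values in $[-1,1]$. By (6) and Pinsker's inequality,
$$\mathbb E\langle u^\circ,f_X(u^\circ)\rangle\ge\mathbb E\langle\tilde u,f_X(\tilde u)\rangle-2\alpha.$$
Finally, by (V1) and the independence of $u^\circ$ and $\Sigma$ given $K$,
$$\mathbb E\langle u^\circ,f_X(u^\circ)\rangle-\theta\le\mathbb E\,[u^{\circ\top}\Sigma u^\circ]=\mathbb E\,[u^{\circ\top}\bar\Sigma u^\circ]\le\mathbb E\,\lambda_1(P\bar\Sigma P).$$
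The total loss is $3\theta+38\alpha\le41\alpha$. □

For orthonormal $u_1,u_2,\dots$, write $P_j=I-\sum_{l\le j}u_lu_l^\top$.

**Lemma D.2 (Decoder).** *For each $q\le d$ there is a randomised rule that maps $\lceil C\tau^{-9}\sqrt d\rceil$ sketches to orthonormal $u_1,\dots,u_q$ such that, for every instance,*
$$\mathbb E\sum_{j=1}^q\big(\lambda_1(P_{j-1}\Sigma P_{j-1})-u_j^\top\Sigma u_j\big)\le41\alpha q.$$

*Proof.* Fix a prior, and let $u_1,\dots,u_q$ be the leading eigenvectors of the matrix $\bar\Sigma$ in Lemma D.1. They are functions of $K$, so
$$\mathbb E\,[u_j^\top\Sigma u_j]=\mathbb E\,[u_j^\top\bar\Sigma u_j]=\mathbb E\,\lambda_1(P_{j-1}\bar\Sigma P_{j-1}).$$
By Lemma D.1, the claimed bound holds on average over the prior.

A randomised rule assigns a distribution on orthonormal $q$-frames to each of finitely many inputs. These rules form a convex set that is compact in the weak topology. The expected loss is continuous and affine in the rule, and affine in the prior. Lemma A.3 therefore gives a single rule that works for every instance. □

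**Proof of Theorem 2.1.** Take $\alpha=\zeta^2/12300$ and $\theta=c\tau^4$ in (5). Then $1/\tau=\Theta(\Lambda)$, and the hypothesis on $\eta$ gives $\eta\le c\theta^8$.

Consider a phase of Algorithm 1 and condition on the earlier phases. Let $B$ be an orthonormal basis of $\operatorname{Im}P$. Replacing each query $L$ by $BL$ gives an oracle for $B^\top\Sigma B$. We apply Lemmas B.1 and D.2 to this matrix, whose dimension is at most $d$. If it is zero, the phase has zero loss whatever it returns. There are at most $\log_2(2k)$ phases, so at most $C\Lambda^{10}\sqrt d$ batches are used.

Let $u_1,\dots,u_k$ be the output, and put $\mu_j=\lambda_1(P_{j-1}\Sigma P_{j-1})$. Phase $i$ begins at index $2^i$ and has length at most $2^i$. Undoing the normalisation in Lemma D.2 and summing over phases gives
$$\mathbb E\sum_{j\le k}(\mu_j-u_j^\top\Sigma u_j)\le41\alpha\ \mathbb E\sum_{i:\,2^i\le k}2^i\mu_{2^i}.$$
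The $\mu_j$ are nonincreasing, so $2^i\mu_{2^i}\le2\sum_{2^{i-1}\le j<2^i}\mu_j$ for $i\ge1$. The last sum above is thus at most $3\sum_{j\le k}\mu_j$.

As in the deflation analysis of Jambulapati et al. [2024], the Courant–Fischer theorem gives $\mu_j\ge\lambda_j(\Sigma)$. Therefore
$$\mathbb E\langle UU^\top,\Sigma\rangle\ge(1-123\alpha)\,\mathbb E\sum_{j\le k}\mu_j\ge(1-\zeta^2/100)\,\|\Sigma\|_k.$$
Since $\langle UU^\top,\Sigma\rangle\le\|\Sigma\|_k$ always holds, Markov's inequality finishes the proof. □

## E Proof of the Lower Bound

We construct the class in dimension $d+1$, which affects only the constants. Let $c_0$ be a small absolute constant, and set
$$\gamma=\eta/8,\qquad\beta=\gamma^2/50,\qquad r=\min\big\{\lfloor k/10\rfloor,\ \lfloor\beta\sqrt{c_0d}\rfloor\big\}.$$
By the hypotheses of Theorem 2.2, we may assume that $C\log d\le k\le c_0\beta^2d$ and $r^2\ge C\log d$.

Let $\mathcal S$ be the set of tuples $s=(s_1,\dots,s_r)$ with $s_j\in\{0,1\}^r$. Each $s$ has $k$ *labels*: $(j,s_j)$ for $j\le r$, and $(j,s)$ for $r<j\le k$. Assign an independent $\mathcal N(0,I/d)$ vector to every possible label. Let $V_s\in\mathbb R^{d\times k}$ collect the vectors of the labels of $s$, and put
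$$\Sigma_s=I+V_sV_s^\top.$$

Given a list $\mathcal E\subseteq\mathcal S$, call a column of $V_s$ *old* if its label belongs to some member of $\mathcal E$, and *new* otherwise. This splits $V_s$ into $V_s^{\rm old}$ and $V_s^{\rm new}$. If $s\notin\mathcal E$, only the first $r$ columns can be old.

The next lemma says that, outside a short list, all columns look alike to a given query.

**Lemma E.1.** *The vectors can be chosen so that the following hold.*

(a) *$\|V_s^\top V_s-I\|\le0.01$ for all $s$.*

(b) *For every family of at most $d$ symmetric matrices of norm at most $1$, there is a list $\mathcal E$ with $|\mathcal E|\le d^4$ such that, for all $s$ and all $Q$ in the family,*
$$\big\|(V_s^{\rm new})^\top QV_s^{\rm new}-(\operatorname{Tr}Q/d)I\big\|\le\beta,\qquad\big\|(V_s^{\rm old})^\top QV_s^{\rm new}\big\|\le\beta.\tag7$$

*Proof.* By Lemma A.2 with $Q=I$ and a union bound over the $2^{r^2}$ tuples, (a) holds with probability at least $0.9$. Given (a), it suffices to prove (b) with $\beta/2$ in place of $\beta$, for families of $d$ matrices from a $(\beta/10)$-net. There are at most $(30/\beta)^{d^3}$ such families.

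For each family, build $\mathcal E$ greedily: while some $s$ violates the bounds, add it. A member of $\mathcal E$ has no new columns, so it is never added twice. Suppose (a) holds and the process lasts $d^4$ steps. Then there is a sequence of $d^4$ tuples, each of which has $\|V_s^{\rm old}\|\le2$ and violates the bounds relative to its predecessors.

Fix the family and the sequence, and reveal the vectors in order. At each step the old columns are known and the new columns are fresh Gaussians. By Lemma A.2, the conditional probability of that step's event is at most
$$4d\cdot9^{2k}e^{-c\beta^2d}\le2^{-r^2}e^{-1},$$
provided $c_0$ is small enough. There are at most $2^{r^2d^4}$ sequences. A union bound over sequences and families gives probability at most $(30/\beta)^{d^3}e^{-d^4}<0.1$. □

Fix such vectors from now on.

**The distributions.** A *hint* for $s$ is generated as follows.

1. Draw a uniformly random function $\varphi:[r]\times\{0,1\}^r\to\{0,1\}^\ell$, where $\ell=\lceil\log_2(4rd^4/\eta)\rceil$.
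2. For each integer $1\le i\le\log_2r+2$, draw $\lceil8\ln(4/\eta)\rceil$ independent subsets of $[r]$, each containing every index independently with probability $2^{-i}$.
3. Reveal $\varphi$, the subsets, all fingerprints $\varphi(j,s_j)$, and the bitwise sum $\bigoplus_{j\in T}s_j$ for each drawn subset $T$.

The function and the subsets are independent of $s$. So a hint has mutual information $O(r\log^2d)$ with $s$.

For any fixed nonempty $T_0\subseteq[r]$, some level $i$ has $2^{-i}|T_0|\in(1/4,1/2]$. A subset at this level meets $T_0$ in exactly one index with probability at least $1/8$. Hence some drawn subset does so, except with probability $\eta/4$.

A sample from the distribution $D_s$ is
$$A=\Big(\Sigma_s+\sqrt{km}\,\frac{G+G^\top}2\Big)\oplus\xi,$$
where $G$ has i.i.d. standard Gaussian entries and $\xi$ is an independent scalar. With probability $p_0=\min\{1,\ln(4/\eta)/m\}$, $\xi$ has a uniformly random sign and $|\xi|\in(0,1]$ encodes a fresh hint. Otherwise $\xi=0$. The mean of $D_s$ is $\Sigma_s\oplus0$.

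**Lemma E.2.** *The class $\{D_s:s\in\mathcal S\}$ has an $(m,\eta)$-oracle.*

*Proof.* Discard the last row of the query $L$, which meets only the zero block of the mean. If what remains is zero, every answer is correct. Otherwise rescale it so that $\|L\|=1$.

For $1\le i\le\lceil2/\gamma\rceil$, put
$$z_i=1+i\gamma,\qquad Q_i=L\,(z_iI-L^\top L)^{-1}L^\top.$$
Then $\|Q_i\|\le1/\gamma$. By a Schur complement, every matrix $V$ with $d$ rows satisfies
$$\lambda_1\big(L^\top(I+VV^\top)L\big)\ge z_i\iff\lambda_1(V^\top Q_iV)\ge1.\tag8$$
Let $\mathcal E$ be the list of Lemma E.1 for the family $\{\gamma Q_i\}$. It depends only on $L$.

The batch contains a hint, except with probability $\eta/4$. The oracle takes the first one and compares each fingerprint with $\varphi(j,s'_j)$ for all $s'\in\mathcal E$. Except with probability $rd^42^{-\ell}\le\eta/4$, there is no false match. The oracle then knows the set $T_0\subseteq[r]$ of new columns among the first $r$, and it knows $s_j$ for each $j\in[r]\setminus T_0$.

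If $T_0$ is empty, the oracle knows $s$ and answers exactly. Otherwise $s\notin\mathcal E$, so it knows all of $V_s^{\rm old}$. Except with probability $\eta/4$, some subset in the hint meets $T_0$ in exactly one index. Cancelling the known strings from that subset's sum reveals one new column $v$. The oracle sets $V'=[V_s^{\rm old},v]$ and returns a top eigenvector of $L^\top(I+V'V'^\top)L$.

Let $\lambda'$ be the corresponding eigenvalue, and let $\lambda=\lambda_1(L^\top\Sigma_sL)\in[1,2.01]$. We claim that $\lambda'\ge\lambda-2\gamma$. If $\lambda<z_2$, this holds because $\lambda'\ge1$. Otherwise choose $i\ge2$ with $z_i\le\lambda<z_{i+1}$.

By (7), both $V_s^\top Q_iV_s$ and $V'^\top Q_iV'$ are, after reordering columns, within $2\beta/\gamma$ of a matrix of the form
$$\big((V_s^{\rm old})^\top Q_iV_s^{\rm old}\big)\oplus(\operatorname{Tr}Q_i/d)\,I.$$
The identity block is nonempty in both cases, so these two block-diagonal matrices have the same top eigenvalue. By (8), it follows that $\lambda_1(V'^\top Q_iV')\ge1-4\beta/\gamma$.

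Moreover, $Q_{i-1}\succeq(z_i/z_{i-1})Q_i\succeq(1+\gamma/3)Q_i$, and $(1+\gamma/3)(1-4\beta/\gamma)\ge1$. Applying (8) at $z_{i-1}$ gives $\lambda'\ge z_{i-1}>\lambda-2\gamma$, as claimed.

Since $\Sigma_s\succeq I+V'V'^\top$, the answer has energy at least $\lambda'\ge(1-\eta/4)\lambda$. The three failure events have total probability at most $3\eta/4$. So the expected energy is at least $(1-\eta)\lambda$. □

**Proof of Theorem 2.2.** We first show that any fixed $U$ is $\frac12$-useful for at most $d^4$ tuples. Let $Q$ be the upper-left $d\times d$ block of $UU^\top$, and let $\mathcal E$ be its list from Lemma E.1. For $s\notin\mathcal E$, at most $r$ columns are old, so
$$\langle Q,\Sigma_s\rangle\le k+1.01\,r+k\,(k/d+\beta)<1.3\,k.$$
On the other hand, $\frac34\|\Sigma_s\|_k\ge\frac34\cdot1.99\,k>1.49\,k$. Hence $U$ can be useful only for $s\in\mathcal E$.

Now let $s$ be uniform on $\mathcal S$. The Gaussian block of a sample has KL divergence at most $\|\Sigma_s-I\|_F^2/(2km)\le1/m$ from the same noise centred at $I$. The scalar $\xi$ carries at most $p_0\cdot O(r\log^2d)$ nats about $s$. By Lemma A.1(b),
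$$I(s;A_1,\dots,A_n)\le C\,\frac nm\,r\log^3d.$$
Apply Lemma A.1(d) to the list of tuples for which the algorithm's output is useful. Success with probability $1/2$ requires
$$C\,\frac nm\,r\log^3d+\ln2\ \ge\ \tfrac12\big(r^2\ln2-4\ln d\big).$$
Since $r^2\ge C\log d$, this gives $n\ge c\,mr/\log^3d$. Finally, $r\ge c\min\{k,\eta^2\sqrt d\}$, which proves the theorem. □
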